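\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}

\title{An exact random Fourier formula for elliptic Volterra processes,\\
with application to simulation without kernel regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact formula is established for the law of a stochastic Volterra process with bounded drift and bounded, uniformly elliptic diffusion matrix. The kernel can be any square-integrable convolution kernel or, more generally, any kernel whose sections are relatively compact in $L^2$. The coefficients and the payoff must have absolutely convergent windowed Fourier expansions. In dimension one, this allows every Lipschitz function that is constant near $\pm\infty$. The formula replaces the time grid by finitely many random Fourier features, placed by a self-exciting point process that runs backward in time. It yields an unbiased, bounded estimator whose number of features has a geometric tail. For fixed coefficients and horizon, the bounds are uniform over all continuous positive definite kernels bounded by one, and over the stationary fractional Brownian motion (S-fBM) kernels down to their multifractal limit. For coefficients with $2d+3$ bounded derivatives in dimension $d$ and a nondegenerate terminal covariance, two-sided Gaussian density bounds and an exact sampler are obtained. The sampler has finite expected cost, with the same uniformity, when the ellipticity ratio is below $2\sqrt2-1$. Costs are counted in a model where covariance integrals of the kernel are available, and the constants can be large.
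\end{abstract}

\section{Introduction}

A stochastic Volterra equation (SVE) expresses the present state of a system as a weighted sum of all its past increments:
\begin{equation}\label{eq:sve}
X_t=g(t)+\int_0^tK(t,s)\big[b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s\big],\qquad t\in[0,T].
\end{equation}
The kernel $K$ can encode roughness, delays, oscillations or a finite memory. Standard simulation methods approximate either the time axis or the kernel, and their guarantees depend on its regularity. Strong and weak rates for time discretizations are read off H\"older or singularity exponents \cite{RTY,Gas,DYJ}. Multifactor approximations exploit complete monotonicity \cite{AE,BB,AK}.

Zarhali and Langren\'e \cite{ZL} proposed to use random Fourier features (RFF, \cite{RR}) for convolution kernels $K(t,s)=K_0(t-s)$ with $K_0$ positive definite. By Bochner's theorem, $M$ random cosines approximate such a kernel with error $K_0(0)/\sqrt M$, however irregular it is. Their main example is the S-fBM kernel of \cite{WMB},
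\begin{equation}\label{eq:sfbm}
K^H(t)=\frac{\lambda^2}{2H(1-2H)}\Big(1-(t/T_0)^{2H}\Big)_+,\qquad K^0(t)=\lambda^2\log_+(T_0/t),
\end{equation}
where $H=0$ is the multifractal limit. This insensitivity to regularity is lost once the equation is put on a time grid (Section~\ref{sec:bench}). Moreover, unbounded kernels are excluded, and $K^H(0)\to\infty$ as $H\to0$.

Their work thus raises a basic question: can a nonlinear Volterra process be simulated at a cost that ignores the regularity of its kernel? We show that it can when the noise is uniformly elliptic. Instead of approximating the kernel, we represent the \emph{law of the solution} by random Fourier features, and this representation is exact.

The paper makes the following contributions. Throughout, the coefficients are bounded, $\sigma\sigma^\top$ is uniformly elliptic, and the sections $K(t,\cdot)$ are relatively compact in $L^2$.
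\begin{itemize}
\item For coefficients and payoffs $f$ with absolutely convergent windowed Fourier expansions, we write $\E f(X_T)$ as the mean of an explicit bounded random variable. It is built from a number of features with a geometric tail. Accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-2})$, with no restriction on the horizon or on the size of the kernel (Theorem~\ref{thm:main}, Corollary~\ref{cor:mc}).
\item For coefficients with $2d+3$ bounded derivatives and a nondegenerate terminal covariance, we prove two-sided Gaussian bounds for the density of $X_T$ and give an exact sampler. Its expected cost is finite if the ellipticity ratio is below $2\sqrt2-1$ (Theorems~\ref{thm:density} and~\ref{thm:exact}).
\item The constants depend on the kernel only through its $L^2$ size and its approximate rank at one fixed accuracy. In particular they are uniform over all continuous positive definite kernels bounded by one, and over \eqref{eq:sfbm} for $H\in[0,1/4]$ (Proposition~\ref{prop:kernels}).
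\end{itemize}

Section~\ref{sec:method} introduces the method and states its guarantees. Section~\ref{sec:app} treats positive definite, S-fBM and rough kernels, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Grid-free simulation of Volterra processes using random Fourier features}\label{sec:method}

\subsection{Volterra processes}

In \eqref{eq:sve}, $X$ takes values in $\R^d$, $K$ in $\R^{d\times q}$ and $b$ in $\R^q$, and $a=\sigma\sigma^\top$ is a $q\times q$ matrix. The functions $g,K,b,\sigma$ are deterministic and Borel, and $K(t,s)=0$ for $s\ge t$. A solution is a progressively measurable process, on some filtered space carrying a Brownian motion $W$, such that \eqref{eq:sve} holds almost surely for each $t$.

We write $K_t=K(t,\cdot)$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the norm of $L^2(0,T)$. The product $k\cdot k'$ is bilinear, also for complex vectors. For a positive semidefinite matrix $A$, let $P_Ah(x)=\E h(x+N)$ with $N\sim\mathcal N(0,A)$, and put $P_v=P_{vI}$.

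\begin{defn}
For an integer $m\ge0$, a function $h(s,x)$ belongs to $\mathcal S_m$ if
\[
h(s,x)=\sum_{\eta\in\Z^d}e^{i\eta\cdot x}h_\eta(s,x),\qquad\sum_\eta(1+|\eta|)^m\sup_{s,x}|h_\eta(s,x)|<\infty,
\]
where each $h_\eta$ is Borel and $h_\eta(s,\cdot)$ is continuous with Fourier spectrum in $[-1,1]^d$.
\end{defn}

For $m=0$ this is Sj\"ostrand's class \cite{Sj}. The next result, proved in Appendix~\ref{app:coef}, gives examples.

\begin{prop}\label{prop:class}
If $h$ and its $x$-derivatives up to order $d+m+1$ are bounded, then $h\in\mathcal S_m$. On $\R$, the sum of a $C_b^2$ function and a compactly supported Lipschitz function belongs to $\mathcal S_0$.
\end{prop}

We consider the following assumptions.
\begin{description}
\item[$\mathcal H_1$:] The set $\{K_t:t\in[0,T]\}$ is relatively compact in $L^2$.
\item[$\mathcal H_2$:] $\underline aI\le a(s,x)\le\bar aI$ for some constants $0<\underline a\le\bar a$.
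\item[$\mathcal H_3(m)$:] $a$ and $b$ belong to $\mathcal S_m$.
\end{description}
The ellipticity ratio is $\bar a/\underline a$. After multiplying $K$ by a constant and dividing $b,\sigma$ by it, we assume $\underline a+\bar a=2$. Then $a-I$ has operator norm at most $\theta_0:=1-\underline a<1$.

Since translations are continuous in $L^2$, every square-integrable convolution kernel satisfies $\mathcal H_1$. So does every kernel for which $\int K_t\,dW$ is continuous in mean square. We quantify $\mathcal H_1$ as follows.

\begin{defn}
A kernel belongs to $\mathcal K(\kappa,r,\delta)$ if $\sup_t\|K_t\|\le\kappa$ and if there is a subspace $V\subset L^2([0,T];\R^q)$ of dimension at most $r$ with $\sup_t\|K_t-\Pi_VK_t\|\le\delta$. Here $\Pi_V$ projects each row orthogonally onto $V$.
\end{defn}

Under $\mathcal H_1$, for every $\delta>0$ the kernel lies in $\mathcal K(\kappa,r,\delta)$ for some $\kappa$ and $r$.

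\subsection{Unbiased and exact simulation: existing approaches}

For Markov diffusions, parametrix expansions lead to unbiased estimators \cite{BK,AKH,HTT}. Bouchard and Tan \cite{BT} extended this approach to coefficients that also depend on one running average of the path. These methods use the smoothing produced by the noise over each short time step. Under $\mathcal H_1$, nothing is known about this smoothing, and there is no finite-dimensional Markov state.

Exact sampling of diffusions goes back to Beskos and Roberts \cite{BR}. Blanchet and Zhang \cite{BZ} treated multivariate elliptic diffusions by feeding an unbiased density estimator to a Bernoulli factory. Their algorithm has infinite expected running time. Section~\ref{sec:exact} follows the same plan with a bounded estimator.

Several ingredients of our argument are known. Perturbation around a constant diffusion matrix is the method of Stroock and Varadhan \cite{SV}. It\^o's formula is applied to the forward curve, as in \cite{VZ}. Duality with a jump process was used by Mytnik \cite{My} for stochastic heat equations. Lemma~\ref{lem:gauss} is a form of the complex Gaussian formula for Wick products \cite{Ja}. Our point process is a complex-valued version of the quadratic Hawkes process of \cite{BDB}, and Lemma~\ref{lem:det} is an information-gain bound of the kind used in \cite{SKKS}. The new observation is that the terms of the perturbation series are dominated by the likelihood of this point process, up to a determinant that grows subexponentially.

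\subsection{Random Fourier features representation}

The difference between \eqref{eq:sve} and the Gaussian equation with $a=I$, $b=0$ is described by the symbol
\[
L(s,x,k)=\tfrac12\,k\cdot(a(s,x)-I)k+b(s,x)\cdot k,\qquad k\in\C^q.
\]
The following lemma, proved in Appendix~\ref{app:coef}, plays the role of Bochner's theorem.

\begin{lem}\label{lem:symbol}
Assume $\mathcal H_2$ and $\mathcal H_3(m)$, and let $\theta\in(\theta_0,1)$. There exist $v>0$, $\ell_0>0$, a probability $\mu$ on $\Z^d$, and polynomials $L_\eta(s,y,k)$ of degree at most two in $k$, with bounded Borel coefficients, such that
\begin{align}
L(s,x,k)&=\sum_\eta\mu(\eta)\,e^{i\eta\cdot x}\,P_v[L_\eta(s,\cdot,k)](x),\label{eq:rff}\\
|L_\eta(s,y,k)|&\le\theta\,(1+|\eta|)^{-m}\big(\ell_0+\tfrac12|k|^2\big).\label{eq:Lbound}
\end{align}
\end{lem}

Fix $\rho,\beta\in(0,1)$ with $\theta<\rho\beta^{d+1}$, and set
\begin{equation}\label{eq:param}
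\vartheta=\frac{\theta}{\rho\beta^{d+1}}<1,\qquad\delta^2=\frac v2\log\frac1\vartheta.
\end{equation}
None of these objects depends on the kernel.

\subsection{Sampling the features}

A feature is a triple $(t_j,\eta_j,z_j)\in[0,T]\times\R^d\times\C^d$. Given features with $T=t_0>t_1>\dots>t_n$, define
\begin{equation}\label{eq:k}
k(s)=\sum_{j=0}^nK(t_j,s)^\top(z_j+i\eta_j),\qquad\ell(s)=\ell_0+\tfrac12|k(s)|^2.
\end{equation}
A feature added at time $t$ does not change $k$ on $[t,T]$. Let $\gamma_v$ denote the law of a complex vector whose coordinates have independent $\mathcal N(0,1/v)$ real and imaginary parts.

\begin{alg}\label{alg:main}
Input: $\eta_0\in\R^d$ and a bounded Borel function $F:\R^d\to\C$. Output: $\Xi$.
\begin{enumerate}
\item Set $n=0$ and $t_0=T$. Draw $z_0\sim\gamma_{\beta v}$.
\item Draw a standard exponential variable $E$. If $\rho\int_0^{t_n}\ell\le E$, go to step 4. Otherwise define $t_{n+1}$ by $\rho\int_{t_{n+1}}^{t_n}\ell=E$.
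\item With probability $1-\beta$, return $\Xi=0$. Otherwise draw $\eta_{n+1}\sim\mu$ and $z_{n+1}\sim\gamma_{\beta v}$, increase $n$ by one, and go to step 2.
\item Form the block matrix $A=\big(\int_0^TK(t_i,s)K(t_j,s)^\top ds\big)_{0\le i,j\le n}$ and the quantities
\[
x_j=g(t_j)+(A\re z)_j,\qquad y_j=x_j+v\re z_j,\qquad
\mathcal E=(1-\rho)\|k\|^2+(1-\beta)v\sum_{j=0}^n|z_j|^2.
\]
Return
\begin{equation}\label{eq:Xi}
\Xi=\frac{e^{\rho\ell_0T-\mathcal E/2}}{\beta^d}\det\Big(I+\frac Av\Big)\,e^{i\eta_0\cdot x_0}F(y_0)
\prod_{j=1}^n\frac{e^{i\eta_j\cdot x_j}L_{\eta_j}(t_j,y_j,k(t_j))}{\rho\beta^{d+1}\ell(t_j)}.
\end{equation}
\end{enumerate}
\end{alg}

\paragraph{Cost model.} We work with real numbers. Each of the following counts as one operation:
\begin{itemize}
\item an arithmetic operation, or a draw from one of the explicit laws used by the algorithms;
\item an evaluation of $g$, $K$, $F$ or $L_\eta$;
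\item an evaluation of $\int_s^TK(t,u)K(t',u)^\top du$;
\item the solution of the monotone scalar equation in step 2, whose left side is an explicit combination of such integrals.
\end{itemize}
Integrals of this type are already needed for Cholesky simulation of a Gaussian Volterra process. For power kernels and for \eqref{eq:sfbm} with $H>0$, they are hypergeometric functions.

\subsection{Quantitative estimates}

The main result is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Assume $\mathcal H_2$ and $\mathcal H_3(0)$. Let $K\in\mathcal K(\kappa,r,\delta)$ with $\delta$ as in \eqref{eq:param}; under $\mathcal H_1$ this holds for some $\kappa,r$. Then, for every solution $X$ of \eqref{eq:sve}, the following claims hold.
\begin{enumerate}
\item $\E\big[e^{i\eta_0\cdot X_T}P_vF(X_T)\big]=\E[\Xi]$.
\item $|\Xi|\le B\sup|F|$, where
\[
B=\beta^{-d}e^{\ell_0T}\sup_{n\ge0}\,\vartheta^{(n-1)/2}\Big(1+\frac{(n+1)\kappa^2}v\Big)^r<\infty.
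\]
\item Algorithm~\ref{alg:main} adds $n$ or more features with probability at most $\beta^n$. Its expected cost is bounded in terms of $\beta$, $d$ and $q$ only.
\end{enumerate}
\end{thm}

With $F=1$, the first claim is an explicit formula for the characteristic function of $X_T$, without any affine structure. General payoffs follow by randomizing $\eta_0$.

\begin{cor}\label{cor:mc}
Under the assumptions of Theorem~\ref{thm:main}, let $f\in\mathcal S_0$. Then $\E f(X_T)$ has an unbiased estimator that uses one run of Algorithm~\ref{alg:main} and is bounded by $Be^{vd/2}\sum_\eta\sup|f_\eta|$. A root mean square error $\varepsilon$ is therefore reached at expected cost $O(\varepsilon^{-2})$.
\end{cor}

The accuracy $\delta$ does not shrink with $\varepsilon$, and the algorithm never uses the subspace $V$. This is why no approximation rate for the kernel is needed.

The exponent $2$ cannot be lowered for this class of equations. Indeed, for $K_0=1$, $g=b=0$ and $a=a(s)$, one has $\E\cos X_T=\exp(-\frac12\int_0^Ta)$. Integrating a bounded measurable function requires order $\varepsilon^{-2}$ evaluations in the worst case \cite{No}.

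Joint laws at times $T_1,\dots,T_l$ are also covered. It suffices to append the rows $K(T_i,s)\mathbf 1_{s<t}$ to the kernel and the constants $g(T_i)$ to $g$. This preserves $\mathcal H_1$, $\mathcal H_2$ and $\mathcal H_3(m)$.

\subsection{Density bounds and exact sampling}\label{sec:exact}

Suppose that the terminal covariance $\Gamma=\int_0^TK(T,s)K(T,s)^\top ds$ is invertible, and put $\bar X=\Gamma^{-1/2}(X_T-g(T))$. The next two theorems are proved in Appendix~\ref{app:density}.

\begin{thm}\label{thm:density}
Assume $\mathcal H_2$, and that $a,b$ and their $x$-derivatives up to order $2d+3$ are bounded. Let $0<\alpha<\underline a$. There is $\delta>0$, depending only on $(a,b,T,\alpha)$, such that the following holds for every $K\in\mathcal K(\kappa,r,\delta)$ with $\Gamma$ invertible. The constants $0<c<C$ depend only on $(a,b,T,\alpha,\kappa,r)$.
\begin{enumerate}
\item $\bar X$ has a continuous density $p$, and
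\[
\underline p(x):=c\,e^{-|x|^2/(2\alpha)}\ \le\ p(x)\ \le\ C\,e^{-\alpha|x|^2/2}=:\bar p(x),\qquad x\in\R^d.
\]
\item For each $x$, one run of Algorithm~\ref{alg:main} yields a real variable $\hat p(x)$ with $\E\hat p(x)=p(x)$ and $|\hat p(x)|\le\bar p(x)$.
\end{enumerate}
\end{thm}

No lower bound on the kernel near the diagonal is required, and the paths of $X$ need not be continuous.

To remove the signs of $\hat p$, we use a result of Huber \cite[Theorem~1]{Hu}. Given $\epsilon\in(0,1)$ and independent coins of unknown bias $\pi\le(1-\epsilon)/2$, his Bernoulli factory returns a coin of bias $2\pi$ after at most $19/\epsilon$ flips on average.

\begin{alg}\label{alg:exact}
Input: the functions $\underline p$ and $\bar p$. Output: a sample of $X_T$.
\begin{enumerate}
\item Draw $x\sim\mathcal N(0,I/\alpha)$.
\item Run Huber's factory with $\epsilon=\underline p(x)/\bar p(x)$. Produce each input coin by drawing a fresh $\hat p(x)$ and returning $1$ with probability $\frac12(1-\hat p(x)/\bar p(x))$.
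\item If the factory returns $0$, output $g(T)+\Gamma^{1/2}x$. Otherwise go to step 1.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:exact}
Under the assumptions of Theorem~\ref{thm:density}, the following claims hold.
\begin{enumerate}
\item Algorithm~\ref{alg:exact} terminates almost surely, and its output has exactly the law of $X_T$.
\item If $\bar a/\underline a<2\sqrt2-1$, one can choose $\alpha>1/\sqrt2$. The expected cost is then finite, with a bound that depends on the kernel only through $\kappa$ and $r$.
\item For any ellipticity ratio and any $R>0$, restricting the proposals to $|x|\le R$ samples the law of $X_T$ given $|\bar X|\le R$, at finite expected cost.
\end{enumerate}
\end{thm}

\section{Positive definite, S-fBM and rough kernels}\label{sec:app}

\subsection{Uniformity in the kernel}

The following result is proved in Appendix~\ref{app:kernels}.

\begin{prop}\label{prop:kernels}
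Let $\delta>0$, and consider scalar convolution kernels.
\begin{enumerate}
\item Every continuous positive definite $K_0$ with $K_0(0)\le k_0$ belongs to $\mathcal K(k_0\sqrt T,2M^2,\delta)$, where $M=\lceil4k_0^2T/\delta^2\rceil$.
\item For fixed $\lambda$ and $T_0$, the kernels \eqref{eq:sfbm} with $H\in[0,1/4]$ belong to a single class $\mathcal K(\kappa,r,\delta)$.
\item Every $K_0$ with $\|K_0\|\le\delta$ belongs to $\mathcal K(\delta,0,\delta)$.
\end{enumerate}
\end{prop}

For fixed coefficients and horizon, the constants in Theorems~\ref{thm:main}--\ref{thm:exact} are thus uniform over each of the first two families. The rough kernels $\nu\sqrt{2H}\,t^{H-1/2}$ are covered for every $H>0$ and every amplitude $\nu$. By the third claim, the constants are also uniform in $H\in(0,1/2]$ when $T\le1$ and $|\nu|\le\delta$.

As an example, consider a volatility factor $X^1$ and a log-price $X^2$,
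\[
X^1_t=g(t)+\int_0^tK_0(t-s)\sigma_1(X^1_s)\,dW^1_s,\qquad
dX^2_t=-\tfrac12\sigma_2(X^1_t)^2dt+\sigma_2(X^1_t)\,dW^2_t,
\]
where $W^1$ and $W^2$ have correlation in $(-1,1)$. Let $\sigma_1,\sigma_2$ be positive, Lipschitz and constant near $\pm\infty$. By Proposition~\ref{prop:class}, the coefficients and the put payoff $(1-e^{x_2})_+$ lie in $\mathcal S_0$. Corollary~\ref{cor:mc} then prices the put without bias for every $K_0\in L^2(0,T)$.

\subsection{Benchmarking with the RFF--Euler scheme}\label{sec:bench}

The scheme of \cite{ZL} does not converge uniformly over positive definite kernels. Take $\sigma=1$, $b=0$, $N$ equal time steps and $K_0(t)=\cos(2\pi Nt/T)$. The RFF approximation of this kernel is exact. Yet the scheme returns a variable of variance $T$, whereas $X_T$ has variance $T/2$.

In our approach, the RFF approximation of the kernel appears only in the proof of Proposition~\ref{prop:kernels}, with a fixed number of cosines. On the other hand, the scheme of \cite{ZL} produces whole paths and allows degenerate and unbounded coefficients, which ours does not.

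\section{Conclusion and prospects}\label{sec:concl}

Under $\mathcal H_1$, $\mathcal H_2$ and $\mathcal H_3(0)$, the law of a nonlinear Volterra process is an average over finitely many random Fourier features. Irregularity of the kernel is therefore no obstacle to the Monte Carlo rate. For smoother coefficients, a nondegenerate terminal covariance and a moderate ellipticity ratio, it is no obstacle to exact sampling in finite expected time either.

Three limitations remain. The constant $B$ grows faster than exponentially in $r$, and we make no claim of practical efficiency. Degenerate or unbounded coefficients, as in the rough Heston and rough Bergomi models, are not covered. Finally, we do not know whether the restriction on the ellipticity ratio in Theorem~\ref{thm:exact} can be removed for general kernels.

\appendix

\section{Fourier representations of coefficients and kernels}

\subsection{Proofs of Proposition~\ref{prop:class} and Lemma~\ref{lem:symbol}}\label{app:coef}

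\begin{proof}[Proof of Proposition~\ref{prop:class}]
Take a smooth $\chi$ supported in $[-1,1]^d$ with $\sum_\eta\chi(\cdot-\eta)=1$, and let $\check\chi$ be its inverse Fourier transform. Set
\[
h_\eta(s,x)=\int\check\chi(x-y)e^{-i\eta\cdot y}h(s,y)\,dy.
\]
Then $h=\sum_\eta e^{i\eta\cdot x}h_\eta$ in the sense of distributions. Integrating by parts $d+m+1$ times gives $|h_\eta|\le C(1+|\eta|)^{-d-m-1}$, which proves the first claim.

If $d=1$ and $h$ is Lipschitz with compact support, then $h,h'\in L^2$. Hence $\hat h\in L^1$ by the Cauchy--Schwarz inequality. Since $|h_\eta|\le C\int_{\eta-1}^{\eta+1}|\hat h|$, the second claim follows.
\end{proof}

Consider bounded continuous functions with spectrum in $[-R,R]^d$ and values in a finite-dimensional normed space. By Bernstein's inequality, the Laplacian has norm at most $dR^2$ on this space. Thus $P_v=e^{v\Delta/2}$ has the inverse $P_{-v}=e^{-v\Delta/2}$, and
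\begin{equation}\label{eq:bern}
\|P_{-v}h\|_\infty\le e^{vdR^2/2}\|h\|_\infty.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
Fix $\theta_0<\theta_1<\theta_2<\theta$. Expand $h=(a-I,b)\in\mathcal S_m$ and put $\epsilon_\eta=(1+|\eta|)^m\sup|h_\eta|$. Choose $R$ so that
\[
\epsilon:=\sum_{|\eta|_\infty>R}\epsilon_\eta\le\frac{\theta_1-\theta_0}2.
\]
Let $h^{\rm low}$ be the sum of the terms with $|\eta|_\infty\le R$. Its spectrum lies in $[-R-1,R+1]^d$, and its matrix part has operator norm at most $\theta_0+\epsilon$.

Set $\mu(\eta)=\epsilon_\eta/\theta_1$ for $|\eta|_\infty>R$, $\mu(0)=1-\epsilon/\theta_1$, and $\mu=0$ elsewhere. Define
\[
(\tilde a_0,\tilde b_0)=\frac{P_{-v}h^{\rm low}}{\mu(0)},\qquad
(\tilde a_\eta,\tilde b_\eta)=\frac{P_{-v}h_\eta}{\mu(\eta)}\quad(\eta\ne0),
\]
with the value zero when $\mu(\eta)=0$. Then $L_\eta=\frac12k\cdot\tilde a_\eta k+\tilde b_\eta\cdot k$ satisfies \eqref{eq:rff}.

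Choose $v$ with $\theta_1e^{vd(R+1)^2/2}\le\theta_2$. Since $(\theta_0+\epsilon)/\mu(0)\le\theta_1$, inequality \eqref{eq:bern} gives
\[
(1+|\eta|)^m|L_\eta|\le\tfrac12\theta_2|k|^2+C|k|
\]
for all $\eta$. As $\theta_2<\theta$, this implies \eqref{eq:Lbound} for $\ell_0$ large enough.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernels}}\label{app:kernels}

1. By Bochner's theorem, $K_0(t)=K_0(0)\E\cos(\eta t)$ for some random $\eta$. An average of $M$ independent copies has mean squared $L^2$ error at most $k_0^2T/M$. Hence some realization $\hat K(t)=\frac{K_0(0)}M\sum_j\cos(\eta_jt)$ satisfies $\|K_0-\hat K\|\le\delta/2$.

Split $[0,T]$ into $M$ equal intervals. Let $V$ be spanned by the restrictions of $\cos(\eta_js)$ and $\sin(\eta_js)$ to these intervals, so that $\dim V\le2M^2$. The function $s\mapsto\hat K(t-s)\mathbf 1_{s<t}$ belongs to $V$ once it is set to zero on the interval containing $t$. This changes it by at most $k_0\sqrt{T/M}\le\delta/2$ in $L^2$.

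2. For $H\le1/4$ we have $0\le K^H(t)\le2\lambda^2\log_+(T_0/t)$. By dominated convergence, $H\mapsto K^H$ is continuous from $[0,1/4]$ to $L^2$. The sections, indexed by $(H,t)\in[0,1/4]\times[0,T]$, therefore form a compact set. Take for $V$ the span of a finite $\delta$-net.

3. Take $V=\{0\}$.\qed

\section{The exact representation}\label{app:main}

\subsection{Supporting results}

\begin{lem}\label{lem:gauss}
Let $A$ be a positive semidefinite $D\times D$ matrix, $\Phi$ a bounded Borel function on $\R^D$, $Q$ a polynomial, and $\eta,w\in\R^D$. Put $U(x)=e^{i\eta\cdot x}P_v\Phi(x)$. Then
\[
P_A[Q(\nabla)U](w)=\det\Big(I+\frac Av\Big)\int_{\C^D}Q(\zeta)\,e^{i\eta\cdot x}\,\Phi(y)\,e^{-\frac12\bar\zeta\cdot A\zeta}\,\gamma_v(dz),
\]
where $\zeta=z+i\eta$, $x=w+A\re z$ and $y=x+v\re z$.
\end{lem}

\begin{proof}
Let $\Sigma=A+vI$. Take independent $N\sim\mathcal N(0,A)$ and $N'\sim\mathcal N(0,vI)$, and write $N+N'=\Sigma\xi$. Then $\xi\sim\mathcal N(0,\Sigma^{-1})$. Given $\xi$, the vector $N$ has law $\mathcal N(A\xi,A-A\Sigma^{-1}A)$. With $c_\eta=\exp(-\frac12\eta\cdot(A-A\Sigma^{-1}A)\eta)$, we get
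\[
P_AU(w)=\E\big[e^{i\eta\cdot(w+N)}\Phi(w+N+N')\big]=c_\eta\,\E\big[e^{i\eta\cdot(w+A\xi)}\Phi(w+\Sigma\xi)\big].
\]
Replace $w$ by $w+h$ and change variables from $\xi$ to $\xi-\Sigma^{-1}h$. This multiplies the integrand by
\[
\exp\big(h\cdot\xi+ih\cdot\eta-ih\cdot\Sigma^{-1}A\eta-\tfrac12h\cdot\Sigma^{-1}h\big)=\E\big[e^{h\cdot(\xi+i\xi'+i\eta)}\,\big|\,\xi\big],
\]
where $\xi'\sim\mathcal N(-\Sigma^{-1}A\eta,\Sigma^{-1})$ is independent of $\xi$. Differentiating at $h=0$ produces the factor $Q(\zeta)$, with $z=\xi+i\xi'$. Finally, expanding the square shows that $c_\eta$ times the density of $z$ equals
\[
(2\pi)^{-D}\det\Sigma\;\exp\big(-\tfrac v2|z|^2-\tfrac12\bar\zeta\cdot A\zeta\big).\qedhere
\]
\end{proof}

For times $T=t_0>\dots>t_n$, let $\mathbf K(s)$ be the matrix obtained by stacking $K(t_0,s),\dots,K(t_n,s)$, and put $A_s=\int_s^T\mathbf K(u)\mathbf K(u)^\top du$.

\begin{lem}\label{lem:det}
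If $K\in\mathcal K(\kappa,r,\delta)$, then for all such times and all $s\in[0,T]$,
\[
\det\Big(I+\frac{A_s}v\Big)\le\mathcal D_n:=\Big(1+\frac{(n+1)\kappa^2}v\Big)^re^{(n+1)\delta^2/v}.
\]
\end{lem}

\begin{proof}
We have $A_s\le A_0=A'+A''$, where $A'$ is the Gram matrix of the rows projected onto $V$ and $A''$ is that of the residuals. The matrix $A'$ has rank at most $r$ and trace at most $(n+1)\kappa^2$, while $\operatorname{tr}A''\le(n+1)\delta^2$. Concavity of $\log\det$ gives
\[
\log\det(I+A_0/v)\le\log\det(I+A'/v)+\operatorname{tr}A''/v,
\]
and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: the bound and the cost.} Under $\mathcal H_3(m)$, formula \eqref{eq:Xi}, inequality \eqref{eq:Lbound} and Lemma~\ref{lem:det} give
\begin{equation}\label{eq:Xibound}
|\Xi|\le\beta^{-d}e^{\ell_0T}\,\vartheta^n\mathcal D_n\,e^{-\mathcal E/2}\,|F(y_0)|\prod_{j=1}^n(1+|\eta_j|)^{-m}.
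\end{equation}
By \eqref{eq:param}, $\vartheta^n\mathcal D_n=\vartheta^{(n-1)/2}(1+(n+1)\kappa^2/v)^r$. This proves the second claim. Each added feature requires an independent survival of probability $\beta$, and a run that adds $n$ features costs $O((n+1)^3)$. This proves the third claim.

\emph{Step 2: a recursion.} Fix times $T=t_0>\dots>t_n>0$ and frequencies $\eta_0,\dots,\eta_n$. On functions of $(x_0,\dots,x_n)$, consider the vector of constant-coefficient operators
\[
D_s=\sum_jK(t_j,s)^\top\nabla_{x_j}.
\]
Note that $D_{t_j}$ involves only $x_0,\dots,x_{j-1}$. Define
\[
U_0=e^{i\eta_0\cdot x_0}P_vF(x_0),\qquad
U_j=e^{i\eta_j\cdot x_j}\,(P_vL_{\eta_j})(t_j,x_j,D_{t_j})\,U_{j-1},
\]
where $P_v$ acts on the space variable of $L_{\eta_j}$. Each $U_j$ is smooth, and it is bounded together with all its derivatives. Introduce the semimartingale
\[
Y_s=(g(t_j))_{j\le n}+\int_0^s\mathbf K(u)\big[b(u,X_u)\,du+\sigma(u,X_u)\,dW_u\big],
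\]
and the following two functions of the times and frequencies:
\[
G_n=P_{A_0}U_n(Y_0),\qquad R_n=\E\big[P_{A_{t_n}}U_n(Y_{t_n})\big].
\]
In particular, $R_0=\E U_0(X_T)$ is the quantity to be computed.

Apply It\^o's formula to $P_{A_s}U_n(Y_s)$ on $[0,t_n]$. This is legitimate because $A_s$ is absolutely continuous and $(A,w)\mapsto P_AU_n(w)$ is smooth with bounded derivatives for positive definite $A$. One uses $A_s+\epsilon I$ and lets $\epsilon\to0$. The time derivative contributes $-\frac12D_s\cdot D_s$, and $Y$ contributes $\frac12D_s\cdot aD_s+b\cdot D_s$. Since $\mathbf K\in L^2$, the stochastic integral has mean zero. Hence
\[
R_n=G_n+\int_0^{t_n}\E\big[\big(L(s,X_s,D_s)P_{A_s}U_n\big)(Y_s)\big]\,ds.
\]
Now regard $s$ as a new time $t_{n+1}$. The new component of $Y_s$ equals $X_s$ almost surely. The new rows and columns of $A_s$ vanish, because $K(s,u)=0$ for $u\ge s$. Moreover, $D_s$ commutes with $P_{A_s}$. Inserting \eqref{eq:rff} therefore yields
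\begin{equation}\label{eq:rec}
R_n=G_n+\int_0^{t_n}\sum_{\eta_{n+1}}\mu(\eta_{n+1})\,R_{n+1}\,dt_{n+1}.
\end{equation}

\emph{Step 3: removing the derivatives.} The operator $D_{t_j}$ commutes with multiplication by functions of $x_j,\dots,x_n$. All derivatives in the definition of $U_n$ can thus be moved to the left. Consequently, $U_n$ is a finite sum of terms $Q(\nabla)[e^{i\eta\cdot x}P_v\Phi]$, in which $\Phi$ is the tensor product of $F$ and of one coefficient of each $L_{\eta_j}$.

Lemma~\ref{lem:gauss} replaces $\nabla_{x_j}$ by $z_j+i\eta_j$. It therefore replaces $D_{t_j}$ by the vector $k(t_j)$ of \eqref{eq:k}. Also $\bar\zeta\cdot A_s\zeta=\int_s^T|k|^2$. We obtain
\begin{equation}\label{eq:key}
P_{A_s}U_n(w)=\det\Big(I+\frac{A_s}v\Big)\int e^{-\frac12\int_s^T|k|^2}\,e^{i\eta_0\cdot x_0}F(y_0)\prod_{j=1}^ne^{i\eta_j\cdot x_j}L_{\eta_j}(t_j,y_j,k(t_j))\,\gamma_v(dz),
\end{equation}
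where $x=w+A_s\re z$ and $y=x+v\re z$.

\emph{Step 4: the remainder vanishes.} Write $\int_{(n)}$ for integration over $T>t_1>\dots>t_n>0$ together with summation over $\eta_1,\dots,\eta_n$ against $\mu^{\otimes n}$. Use \eqref{eq:key} with $s=t_n$, then \eqref{eq:Lbound} and Lemma~\ref{lem:det}. This gives
\[
\int_{(n)}|R_n|\le\sup|F|\;e^{\ell_0T}\theta^n\mathcal D_n\int\gamma_v(dz)\int_{(n)}\prod_{j=1}^n\ell(t_j)\exp\Big(-\int_{t_j}^{t_{j-1}}\ell\Big).
\]
On $[t_j,t_{j-1}]$, the function $\ell$ is determined by the features of index less than $j$. The $j$-th factor is therefore a sub-probability density in $t_j$, and it does not depend on $t_{j+1},\dots,t_n$. Integrating successively over $t_n,\dots,t_1$ bounds the double integral by one. Since $\theta^n\mathcal D_n\le\vartheta^n\mathcal D_n\to0$, iterating \eqref{eq:rec} gives
\[
\E U_0(X_T)=\sum_{n\ge0}\int_{(n)}G_n.
\]

\emph{Step 5: identification with the algorithm.} Let $\Omega_n$ be the event that Algorithm~\ref{alg:main} reaches step 4 after adding $n$ features. On $\Omega_n$, the features are distributed according to
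\[
(\rho\beta)^n\,e^{-\rho\int_0^T\ell}\,\prod_{j=1}^n\ell(t_j)\,dt_j\,\mu(d\eta_j)\,\prod_{j=0}^n\gamma_{\beta v}(dz_j).
\]
On $\C^d$ we have $d\gamma_v/d\gamma_{\beta v}=\beta^{-d}e^{-(1-\beta)v|z|^2/2}$. Comparing \eqref{eq:Xi} with \eqref{eq:key} at $s=0$ shows that $\E[\Xi\mathbf 1_{\Omega_n}]=\int_{(n)}G_n$. Since $\Xi$ is bounded and vanishes outside $\bigcup_n\Omega_n$, summing over $n$ proves the first claim.\qed

\subsection{Proof of Corollary~\ref{cor:mc}}

Let $S=\sum_\eta\sup|f_\eta|$. Draw $\eta_0$ with probability $\pi(\eta_0)=\sup|f_{\eta_0}|/S$, and run Algorithm~\ref{alg:main} with $F=P_{-v}f_{\eta_0}/\pi(\eta_0)$. The average of $e^{i\eta_0\cdot x}P_vF(x)$ over $\eta_0$ is $f(x)$, and $|F|\le e^{vd/2}S$ by \eqref{eq:bern}. Theorem~\ref{thm:main} concludes.\qed

\section{Density bounds and exact sampling}\label{app:density}

\subsection{Proof of Theorem~\ref{thm:density}}

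Constants may change from line to line. They do not depend on $g$, and they depend on $K$ only through $\kappa$ and $r$. We impose finitely many smallness conditions on $\delta$, each involving only $(a,b,T,\alpha)$. By Proposition~\ref{prop:class}, $\mathcal H_3(m)$ holds with $m=d+2$.

Changing $K_T$ and $g(T)$ affects only the definition of $X_T$. For any $\Lambda\ge1$ we may therefore replace them by $\Lambda\Gamma^{-1/2}K_T$ and $0$. Then $X_T=\Lambda\bar X$ and $\Gamma=\Lambda^2I$. Adding the rows of $K_T$ to $V$ shows that the new kernel lies in $\mathcal K(\kappa',r+d,\delta)$, with $\kappa'=\max(\kappa,\Lambda\sqrt d)$.

\emph{Step 1: decay of the weight.} Choose $\rho\in(\theta_0,1-\alpha)$. Next choose $\theta$ and $\beta$ with $\theta_0<\theta<\rho\beta^{d+1}$, and apply Lemma~\ref{lem:symbol}. Finally take $\Lambda$ so large that
\[
\frac1{\alpha'}:=\frac1{1-\rho}+\frac v{(1-\beta)\Lambda^2}<\frac1\alpha.
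\]
By \eqref{eq:k},
\[
\Lambda|\eta_0|=\|K_T^\top\eta_0\|\le\|k\|+\kappa'\sum_{j=0}^n|z_j|+\kappa'\sum_{j=1}^n|\eta_j|.
\]
Hence $1+|\eta_0|\le C\sqrt{(n+1)(1+\mathcal E)}\,\prod_{j\ge1}(1+|\eta_j|)$. Since $\vartheta^n\mathcal D_n$ decays exponentially, \eqref{eq:Xibound} gives
\begin{equation}\label{eq:decay}
|\Xi|\le C(1+|\eta_0|)^{-m}(1+\mathcal E)^{m/2}e^{-\mathcal E/2}|F(y_0)|.
\end{equation}
Taking $F=1$, we get
\begin{equation}\label{eq:cf}
|\E e^{i\eta\cdot\bar X}|\le C(1+|\eta|)^{-m}.
\end{equation}
This argument is valid in any dimension, for any $m$ such that $\mathcal H_3(m)$ holds. Here it shows that $\bar X$ has a continuous density $p$.

\emph{Step 2: the estimator and the upper bound.} Fix $x$, and let $F$ be the indicator of the unit ball centred at $\Lambda x$. Since $y_0=\int_0^TK_T\re k\,ds+v\re z_0$, the Cauchy--Schwarz inequality gives
\[
|y_0|/\Lambda\le\|k\|+v|z_0|/\Lambda\le\sqrt{\mathcal E/\alpha'}.
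\]
Thus $F(y_0)\ne0$ forces $\mathcal E\ge\alpha'(|x|-1)_+^2$. As $\alpha'>\alpha$, inequality \eqref{eq:decay} yields
\[
|\Xi|\le C(1+|\eta_0|)^{-d-2}e^{-\alpha|x|^2/2}.
\]
The number $c_v=P_vF(\Lambda x)$ is positive and independent of $x$. By Theorem~\ref{thm:main} and Fourier inversion,
\[
p(x)=\frac{\Lambda^d}{(2\pi)^dc_v}\int_{\R^d}e^{-i\Lambda\eta_0\cdot x}\,\E[\Xi]\,d\eta_0.
\]
Draw $\eta_0$ from the density $\varphi$ proportional to $(1+|\eta_0|)^{-d-2}$, and set
\[
\hat p(x)=\frac{\Lambda^d\re\big(e^{-i\Lambda\eta_0\cdot x}\,\Xi\big)}{(2\pi)^dc_v\,\varphi(\eta_0)}.
\]
This proves the second claim and the upper bound.

\emph{Step 3: shifted equations.} For the lower bound we steer the process with a shift of the noise, in the spirit of \cite{BL}. Take now $\Lambda=1$, and fix $\alpha_1\in(\alpha,\underline a)$. The matrix $\tilde\sigma=(a-\alpha_1I)^{1/2}$ is Lipschitz in $x$. Let $W,W'$ be independent $q$-dimensional Brownian motions. For $u\in\R^d$, consider
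\[
X^u_t=g(t)+\int_0^tK(t,s)\Big[K(T,s)^\top u\,ds+\sqrt{\alpha_1}\,dW'_s+b(s,X^u_s)\,ds+\tilde\sigma(s,X^u_s)\,dW_s\Big].
\]
Fix $J>d(d+2)$. Suppose two inputs of the Picard map differ by $\Delta$. By the Burkholder, Minkowski and Cauchy--Schwarz inequalities, the squared $L^J$ distance between the outputs at time $t$ is at most
\[
C_J\int_0^t|K(t,s)|^2\|\Delta_s\|_{L^J}^2\,ds,
\]
where $C_J$ does not depend on the kernel.

Let $\psi(s)$ be the sum of the squared moduli at $s$ of an orthonormal basis of $V$. Then $\int\psi\le r+d$, and $|K_t|^2\le2\kappa'^2\psi+2|K_t-\Pi_VK_t|^2$ almost everywhere. For the squared norm $\sup_te^{-N\int_0^t\psi}\|\Delta_t\|^2_{L^J}$, the Picard map thus has ratio at most $2C_J(\kappa'^2/N+\delta^2)$. This is at most $1/2$ if $8C_J\delta^2\le1$ and $N=8C_J\kappa'^2$.

The equation therefore has a unique solution, which is Lipschitz in $u$ in $L^J$. Writing $X^u_T=u+Z(u)$, we get
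\[
\|Z(u)\|_{L^J}\le C,\qquad\|Z(u)-Z(u')\|_{L^J}\le C|u-u'|.
\]
By Theorem~\ref{thm:main}, the terminal law depends on $\sigma$ only through $a$, so $X^0_T$ has density $p$. Put $G=\int_0^TK_T\,dW'$, which has law $\mathcal N(0,I)$. For Borel $\phi\ge0$, the Cameron--Martin formula gives
\begin{equation}\label{eq:cm}
\E\phi(X^0_T)=\E\Big[\phi(X^u_T)\exp\Big(-\frac{u\cdot G}{\sqrt{\alpha_1}}-\frac{|u|^2}{2\alpha_1}\Big)\Big].
\end{equation}

\emph{Step 4: reaching a neighbourhood of $x$.} Let $\tau=(d+1)/(d+2)$, so that $\tau<1-d/J$. By Kolmogorov's criterion, $Z$ has a continuous version whose $\tau$-H\"older norm on any ball of radius $2$ has $J$-th moment at most $C$. Cover the closed ball $B(x,R)$ by $O(R^d)$ unit balls and double their radii. Since $J>d$, a union bound provides $R\ge1$, independent of $x$, such that the following hold together with probability at least $1/2$:
\[
|G|\le R,\qquad|Z(u)|\le R,\qquad|Z(u)-Z(u')|\le R|u-u'|^\tau
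\]
for all $u,u'\in B(x,R)$ with $|u-u'|\le1$.

On this event, the map $u\mapsto x-Z(u)$ sends $B(x,R)$ into itself. By Brouwer's theorem, $u+Z(u)=x$ at some point of the ball. For $\epsilon\in(0,1)$, take a deterministic $\epsilon$-net of the ball with at most $C\epsilon^{-d}$ points. One of them, call it $u$, must satisfy
\begin{equation}\label{eq:hit}
\Prob\big(|X^u_T-x|\le2R\epsilon^\tau,\ |G|\le R\big)\ge c\,\epsilon^d.
\end{equation}

\emph{Step 5: the lower bound.} The pair $(X^u_T,G)$ is the terminal value of an SVE in $\R^{2d}$ with kernel, diffusion matrix and drift
\[
\begin{pmatrix}K&K\\ \mathbf 1_{t=T}\,K/\sqrt{\alpha_1}&0\end{pmatrix},\qquad
\begin{pmatrix}\alpha_1I&0\\0&a-\alpha_1I\end{pmatrix},\qquad
\begin{pmatrix}0\\b\end{pmatrix}.
\]
The parameter $u$ enters only through the deterministic term $g$. The coefficients depend only on the first $d$ coordinates, and they satisfy $\mathcal H_2$ and $\mathcal H_3(d+2)$. The kernel lies in $\mathcal K(C,2(r+d),\sqrt2\,\delta)$. Its terminal covariance is a fixed invertible matrix, determined by $\alpha_1$. For $\delta$ small enough, \eqref{eq:cf} applies to this system and gives, uniformly in $u$,
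\[
\big|\E e^{i\eta\cdot X^u_T+i\eta'\cdot G}\big|\le C(1+|\eta|)^{-d-2}.
\]
Take a smooth $\chi:\R^d\to[0,1]$ equal to one on $B(0,R)$ and to zero outside $B(0,2R)$. Writing $\chi$ as a Fourier integral shows that the measure $\E[\chi(G);X^u_T\in\cdot\,]$ has a density $p_u$ whose Lipschitz constant is at most $C$. Then \eqref{eq:hit} gives
\[
p_u(x)\ge c\,\epsilon^{d(1-\tau)}-C\epsilon^\tau.
\]
Since $d(1-\tau)<\tau$, a fixed small $\epsilon$ yields $p_u(x)\ge c>0$. By \eqref{eq:cm} and the continuity of both densities,
\[
p(x)\ge p_u(x)\exp\Big(-\frac{2R|u|}{\sqrt{\alpha_1}}-\frac{|u|^2}{2\alpha_1}\Big).
\]
As $|u|\le|x|+R$ and $\alpha<\alpha_1$, the right side is at least $c\,e^{-|x|^2/(2\alpha)}$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Given $x$, the input coins are independent with bias $\frac12(1-p(x)/\bar p(x))\le(1-\epsilon)/2$. The factory therefore terminates and returns $0$ with probability $p(x)/\bar p(x)$. The proposal density is $\bar p/\int\bar p$. Algorithm~\ref{alg:exact} is thus a rejection sampler for $p$, with $\int\bar p$ rounds on average. This proves the first claim.

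A round at $x$ uses at most $19\,\bar p(x)/\underline p(x)$ coins on average. Each coin has bounded expected cost by Theorem~\ref{thm:main}. By Wald's identity, the total expected cost is at most
\[
C\int_{\R^d}\frac{\bar p(x)^2}{\underline p(x)}\,dx=C'\int_{\R^d}\exp\Big(\Big(\frac1{2\alpha}-\alpha\Big)|x|^2\Big)dx.
\]
This is finite when $\alpha>1/\sqrt2$. Since $\underline a+\bar a=2$, such an $\alpha<\underline a$ exists exactly when $\bar a/\underline a<2\sqrt2-1$. This proves the second claim.

If the proposals are restricted to $|x|\le R$, the ratio $\bar p/\underline p$ is bounded. The mean number of rounds and the mean cost of a round are then both finite, which proves the third claim.\qed

\end{document}
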